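\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Undecidable Stability of the M/M/1/1 Retrial Queue\\ with One FIFO Orbit and Dependence\\ between Arrivals and Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a retrial queue with one server, no waiting place and one first-in-first-out orbit with constant retrial rate $\mu_0$. Jobs arrive in a Poisson process of rate 1 and bring i.i.d.\ exponential service times of rate 2. If these two sequences are independent of each other, the stability condition of Avrachenkov and Morozov reads $\mu_0>1$ and is exact. We show that no effective criterion can take its place once this independence is dropped. For every rational $\mu_0$ close enough to 1, positive recurrence is undecidable when the two sequences are generated jointly by a finite Markov chain. For each fixed $k$ this remains true, in a neighbourhood of 1 depending on $k$, if any $k$ service times are independent of the whole arrival process. The mean regeneration period of the stable systems has no computable upper bound. Two explicit examples show that the condition $\mu_0>1$ is neither sufficient nor necessary even when the pairs (service time, next interarrival time) are i.i.d.

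\medskip\noindent
\textbf{Keywords:} Retrial Queue, Constant Retrial Rate, Dependent Input, Stochastic Stability, Undecidability
\end{abstract}

\section{Introduction}

We consider a single server without waiting places and an orbit. Job $n$ arrives at instant $t_n$ and brings its service time $S_n$. We write $\tau_n=t_{n+1}-t_n$. A job that finds the server idle is \emph{admitted} to service. Otherwise it is \emph{blocked} and joins the tail of the orbit. Retrials occur at the points of a Poisson process of rate $\mu_0$, independent of the input. If the server is idle at such a point, the job at the head of the orbit, if there is one, is \emph{retrieved} and starts service. After an unsuccessful retrial the job keeps its place.

Avrachenkov and Morozov \cite{AM} studied this model with renewal arrivals of rate $\lambda$, i.i.d.\ service times, several servers and a finite buffer. Assuming $\Prob(\tau>S)>0$, they proved that the system is stable if
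\begin{equation}\label{AM}
(\lambda+\mu_0)\Prob_{loss}<\mu_0 .
\end{equation}
Here $\Prob_{loss}$ is the loss probability of the primary queue when a Poisson stream of rate $\mu_0$ is added to its input. For the M/M/1/1 queue with service rate $\mu$, condition \eqref{AM} becomes $\lambda(\lambda+\mu_0)<\mu\mu_0$. Throughout this paper $\lambda=1$ and $\mu=2$, so \eqref{AM} is simply $\mu_0>1$.

The proof in \cite{AM} takes the service times to be independent of the arrival process. For the ordinary single-server queue no such assumption is needed \cite{Loynes}. One may therefore hope to remove it here, perhaps with a more complicated formula in place of \eqref{AM}. In this work we show that this is impossible. We keep the arrival process exactly Poisson and the service times exactly i.i.d.\ exponential, and we vary only their joint law, which is generated by a finite Markov chain. For every rational $\mu_0$ near 1, \emph{no algorithm decides whether the queue is stable}. There is not even a terminating algorithm that separates the stable systems from those whose mean orbit size grows linearly.

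The constant retrial rate was introduced by Fayolle \cite{Fayolle}, who treated the M/G/1/1 case. A criterion for two Poisson classes with separate orbits is given in \cite{AMN}. Altman and Borovkov \cite{AB} and Kernane and A\"issani \cite{KA} obtained sufficient stability conditions for retrial queues with stationary ergodic service times, and Kernane \cite{Kernane} also gave instability conditions. The closest earlier negative results are those of Gamarnik \cite{G02}, for a server with many buffers under generalized priority policies, and of Gamarnik and Katz \cite{GK}, for deterministic multiclass networks with static priorities. Baeumer and Kresin \cite{BK} recently proved undecidability for signed Hawkes processes. In these works the computation is built into the policy, the network or the interaction matrix. To our knowledge, undecidability has not been shown before for a fixed queue with fixed laws of the arrival process and of the service sequence.

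Our proof borrows four ideas. A FIFO queue with a finite control can simulate a Turing machine \cite{BZ}. Signed weights can be realized as small perturbations of probabilities \cite{Tur}. A parity constraint, as in Bernstein's classical example, is invisible to small sets of variables. Finally, halting can be encoded as a tiny shift of an otherwise known quantity \cite{G07}. The difficulty here is that the input cannot observe the queue, that retrials occur at random instants, and that i.i.d.\ service times leave no pattern to be reserved for a valid computation. We therefore store the configurations of the machine in high-order correlations between the service times of consecutive orbit jobs. The unwanted histories of the queue then cancel, apart from boundary terms that we estimate.

Section~2 contains the main theorem and its proof. Section~3 draws the consequences for three particular classes of inputs, and Section~4 concludes.

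\section{Stability analysis}

A \emph{Markovian input} is given by a continuous-time Markov chain with finitely many \emph{phases} and rational rates. Each transition (loops are allowed) is either silent or brings one job of a specified class. Given the transitions, the service times are independent, and each class has a phase-type law with rational parameters. This is a marked Markovian arrival process \cite{HN} with class-dependent service. The chain starts in a phase called \emph{rest}, which must be accessible from every phase.

We speak of an \emph{M/M input} if $\{t_n\}$ is a Poisson process of rate 1 and $\{S_n\}$ is an i.i.d.\ $\mathrm{Exp}(2)$ sequence. It is \emph{$k$-independent} if, in addition, every vector of $k$ service times is independent of the whole sequence $\{t_n\}$.

The basic process consists of the phase, the class and stage of the job in service, and the list of classes in the orbit. It is a countable Markov chain with bounded rates. We start it in the state $o$ in which the input is at rest and the system is empty. Since $o$ is accessible from every state, the chain is irreducible on the states it can reach. Let $T$ be the time of the first return to $o$. The system is \emph{stable} if $\E T<\infty$.

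Let $N(t)$ be the orbit size, $W(t)$ the total unfinished work, and $\lambda(t)$ the arrival rate in the current phase. For a bounded process $Z$ put
\[
\av[Z]=\lim \frac1t\,\E\int_0^t Z(s)\,ds .
\]
Similarly, the \emph{rate} of a sum over events is the limit of $1/t$ times its expectation up to time $t$. We use countably many such limits and take them all along one sequence $t\to\infty$ for which they exist. Every sequence tending to infinity has such a subsequence. Define
\begin{gather*}
I=\av[\one\{\text{idle}\}],\qquad p_n=\av[\one\{\text{idle},\,N=n\}],\qquad
\Delta=\av[(\lambda(\cdot)-1)\one\{\text{idle}\}],\\
\nu=\lim \E N(t)/t,\qquad \omega=\lim \E W(t)/t .
\end{gather*}

\begin{lem}\label{bal}
For every M/M input, $I=\frac12+\omega$, $\omega^2\le\nu/2$, and
\begin{equation}\label{balance}
\mu_0p_0=(\mu_0-1)I+\Delta+\nu+2\omega .
\end{equation}
The system is stable if and only if $p_0>0$, and then $\nu=\omega=0$.
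\end{lem}

\begin{proof}
Let $A(t)$ count the arrivals. For $j=1,2$ the two strong laws give $t^{-1}\sum_{n\le A(t)}S_n^j\to\frac12$ with probability 1. The means converge too. Indeed, the sum over $n\le2t$, divided by $t$, is uniformly integrable, and $\sum_{n>2t}\E[S_n^j\one\{A(t)\ge n\}]\to0$ by the Cauchy--Schwarz inequality.

The balance of work now gives $1-I=\frac12-\omega$. The bound $W(t)^2\le(N(t)+1)\sum_{n\le A(t)}S_n^2$ gives $\omega^2\le\nu/2$. Jobs are admitted at rate $I+\Delta$ and retrieved at rate $\mu_0(I-p_0)$. Hence $1=I+\Delta+\mu_0(I-p_0)+\nu$, and \eqref{balance} follows.

There are finitely many empty states, so $p_0>0$ is equivalent to positive recurrence. In that case $N(t)$ is tight and bounded by $A(t)$, so $\nu=0$.
\end{proof}

Thus the dependence acts only through $\Delta$, the covariance between the arrival rate and the idleness of the server. We shall build an input for which $\Delta=(1-\mu_0+h)I$, up to an error of at most $(p_0+\nu)/10$. The number $h$ will be positive, negative or zero according as a given computation accepts, rejects or never stops.

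\begin{thm}\label{main}
Fix a deterministic Turing machine $\mathcal U$ and an integer $k\ge1$. There is $\delta>0$ with the following property. From a rational $\mu_0$ with $|\mu_0-1|\le\delta$ and a word $x$, one can compute a $k$-independent M/M input such that:
\begin{enumerate}
\item[(i)] if $\mathcal U$ accepts $x$ after $n$ steps, the system is stable and $\E T\ge2^n$;
\item[(ii)] if $\mathcal U$ rejects $x$, the system is not stable and $\liminf_{t\to\infty}\E N(t)/t>0$;
\item[(iii)] if $\mathcal U$ does not halt on $x$, the system is not stable and $\E N(t)=o(t)$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} Steps 1--4 construct the input and Steps 5--8 analyze the queue. Throughout, $\mu_0\in[0.9,1.1]$. The constants $\alpha,\varepsilon,\eta,\delta$ below depend on neither $\mu_0$ nor $x$.

\step{Step 1. Words and tests.}
We may assume that $\mathcal U$ has one tape, infinite to the right. Describe a cell by a letter that records its symbol, the state of the machine if the head is there, and whether its position is even or odd. A \emph{configuration} is a word $u=u_1\cdots u_m$ with $m>k$, in which $u_1,\dots,u_{m-1}$ describe the first $m-1$ cells, exactly one of them holds the head, and $u_m$ is an end marker $\#$. Adjacent letters of a configuration are distinct, and $\#$ occurs only at the end.

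For a non-halting $u$, let $u^+=u_1^+\cdots u_m^+\#$ be the next configuration, with one more cell displayed. The letter $u_j^+$ is determined by $u_j$ and its neighbours. Let $u^0$ be the initial configuration for $x$, padded with blanks, and let $u^{n+1}=(u^n)^+$ until the machine halts.

Identify the alphabet $\A$, including $\#$, with a set of integers $\ge8$. Let $\D$ consist of three further integers $\ge8$, the \emph{dummy} letters. Put $\Gamma=\A\cup\D$ and fix $d\in\D$. For $\gamma\in\Gamma$ let
\[
\theta(\gamma)=\frac{\mu_0}{\mu_0+\gamma}\le\frac18,\qquad
\ell(\gamma)=\frac2{2+\gamma}\le\frac15,
\]
\[
M(\gamma)=\sum_{n\ge0}\bigl(\theta(\gamma)\ell(\gamma)\bigr)^n=1+\frac{2\mu_0}{\gamma(\gamma+\mu_0+2)} .
\]
Extend $\theta$ and $\ell$ multiplicatively to words over $\Gamma$.

A \emph{test} is a rational function $c:\Gamma\to[-1,1]$ with $\sum_\gamma|c(\gamma)|\le2$. For $a\in\A$ we use the test $c_a$ that equals $1$ at $a$, $-1$ at $d$, and $0$ elsewhere. We also need tests $c',c''$ supported on $\D$ such that
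\begin{equation}\label{tests}
\begin{aligned}
\sum c'(\gamma)\gamma^{-2}&=0,&\qquad \sum c'(\gamma)&=\alpha,&\qquad \sum c'(\gamma)M(\gamma)&=0,\\
\sum c''(\gamma)\gamma^{-2}&=0,& \sum c''(\gamma)&=0,& \sum c''(\gamma)M(\gamma)&=\alpha .
\end{aligned}
\end{equation}
After multiplication by $\gamma^2(\gamma+\mu_0+2)$, the functions $\gamma^{-2},1,M$ have the same span as $1$, $\gamma$ and the strictly convex function $\gamma^2(\gamma+\mu_0+2)$. So both linear systems are nonsingular. By compactness, their solutions are tests for one small rational $\alpha\in(0,1]$ and all rational $\mu_0\in[0.9,1.1]$.

\step{Step 2. Service times.}
Write $\langle f\rangle=\int_0^\infty f(s)\,2e^{-2s}ds$. A \emph{label} is a letter of $\A$ or a new symbol $g$, the \emph{guard}. We choose a function $\psi$, and a function $\phi_y$ for each label $y$, such that
\begin{align}
\langle\psi e^{-\beta s}\rangle&=0,& \langle\psi\,se^{-\gamma s}\rangle&=\varepsilon(\mu_0+\gamma),\label{psi}\\
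\langle\phi_y\rangle&=\varepsilon\one\{y=g\},& \langle\phi_ye^{-\gamma s}\rangle&=\varepsilon\one\{y=\gamma\},\label{phi}
\end{align}
for all $\gamma\in\Gamma$ and all integers $0\le\beta\le2\max\Gamma$.

The functions $e^{-\beta s}$ and $se^{-\gamma s}$ are linearly independent, and polynomials in $z=e^{-2s}$ are dense in $L^2(2e^{-2s}ds)$. Hence \eqref{psi} and \eqref{phi} can be solved by polynomials in $z$ of some degree $L$. The equations are rational, so we may take rational solutions that are proportional to $\varepsilon$ and affine in $\mu_0$. Fix a rational $\varepsilon\in(0,1]$ so small that all their coefficients in the Bernstein basis $\binom Li z^i(1-z)^{L-i}$ are at most $1/16$ in absolute value. Then $|\psi|,|\phi_y|\le1/16$.

Let $\phi$ be one of these functions. A \emph{job with function $\phi$} has a sign $\sigma=\pm1$ and a service time with joint law
\begin{equation}\label{joint}
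\tfrac12\bigl(1+\sigma\phi(s)\bigr)\,2e^{-2s}ds .
\end{equation}
Thus $S$ is $\mathrm{Exp}(2)$ and $\E[\sigma\mid S]=\phi(S)$. The class of the job is $(\phi,\sigma)$. By the Bernstein expansion, the law of $S$ given $\sigma$ is a rational mixture of the order statistics of $L+1$ independent $\mathrm{Exp}(2)$ variables. It is therefore of phase type. Its hazard rate is at least $2\cdot15/17>1$.

A job with function $\psi$ is called a \emph{lead}. A \emph{plain} job has an $\mathrm{Exp}(2)$ service time and no sign.

\step{Step 3. The input.}
Put
\[
n_*=(|\A|+4)(|\A|+1)|\Gamma|,\quad \eta=\frac1{6n_*},\quad \kappa=\eta\varepsilon,\quad
\delta=\tfrac12(\kappa^2\alpha)^{k+1}.
\]
Then $\delta<0.1$ and $4\kappa^2|\A|\le1/41$. Let $b=(1-\mu_0)/\delta\in[-1,1]$.

An \emph{instruction} is a pair $(c,y)$, where $c$ is one of the tests $c_a,\pm c',c'',bc''$ and $y$ is a label. The following sequences of instructions are the \emph{programs}.
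\begin{itemize}
\item The \emph{source} program, where $u^0=u^0_1\cdots u^0_m\#$:
\[(c'',g),\ (c'',u^0_1),\ \dots,\ (c'',u^0_m).\]
\item A \emph{step} program for each non-halting configuration $u=u_1\cdots u_m$:
\[(c',g),\ (c_{u_1},u_1^+),\ \dots,\ (c_{u_m},u_m^+).\]
\item A \emph{halt} program for each halting configuration $u=u_1\cdots u_m$:
\[(\chi(u)c',g),\ (c_{u_1},g),\ \dots,\ (c_{u_m},g),\]
where $\chi(u)=1$ if $u$ accepts and $\chi(u)=-1$ if $u$ rejects.
\item The \emph{calibration} program: $(bc'',g)$ followed by $k$ copies of $(c'',g)$.
\end{itemize}
Programs of the first two kinds are \emph{writing}, and the others are \emph{detecting}. Every program has more than $k$ instructions. Its labels are one or more guards followed by a word over $\A$, which we denote by $\out(P)$. This word is empty for a detecting program, while $\out(P)\#$ is a configuration for a writing one. Since the rule $u\mapsto u^+$ is local, the writing programs and the detecting programs form two regular languages. From $x$ we compute a deterministic finite automaton whose state tells whether the instructions read so far form a writing program, a detecting program, or neither.

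A \emph{slot} is a triple $(c,y,\gamma)$ made of an instruction and a number $\gamma\in\Gamma$. There are at most $n_*$ slots. Outside the rest phase, the input executes a \emph{run}, which is a succession of slots, each with two halves. The phase holds the state of the automaton, the current slot and half, and a \emph{parity} $\pi=\pm1$. The transitions are as follows.
\begin{enumerate}
\item[(a)] In every phase, each slot starts a new run at rate $\eta$. The old run is abandoned, the automaton is reset, and $\pi$ is set to $1$.
\item[(b)] A slot $(c,y,\gamma)$ starts with the arrival of a lead. The automaton reads $(c,y)$, and $\pi$ is multiplied by the sign of the lead and by an independent $\pm1$ coin with mean $c(\gamma)$. During the first half, a job with function $\phi_y$, the \emph{labelled job}, arrives at rate $\eta$. Then $\pi$ is multiplied by its sign and the second half starts. During the second half, each slot continues the run at rate $\eta$.
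\item[(c)] We say that the input is \emph{at the end of $P$} during the second half of a slot if the run has read exactly $P$. At the end of a writing program, a \emph{closing} job of class $(\phi_\#,-\pi)$ arrives at rate $\eta$, and the phase goes to rest.
\item[(d)] In every phase, plain jobs arrive at the rate that makes the total arrival rate equal to 1, and they send the phase to rest. In each half of a slot $(c,y,\gamma)$ there is also a silent transition to rest at rate $\gamma-1$.
\item[(e)] At the end of a detecting program, the plain rate in (d) is increased by $\pi/2$ and the silent rate is decreased by $\pi/2$.
\end{enumerate}
The rates in (a)--(c) add up to at most $1/2$, so all rates are nonnegative and we have a Markovian input. Each half of a slot is left at total rate $\gamma$, whatever the parity. A run proceeds from one half to the next with probability at most $1/16$. Hence sums over programs commute with our long-run limits.

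\step{Step 4. This is a $k$-independent M/M input.}
Call the instants and kinds of the transitions, the slots and the service times the \emph{record}. Signs, coins and parities are not recorded. The record and the retrial instants determine the movements of all jobs.

A parity influences the record only through a transition that ends its run. Consider a run in progress with slots $(c_j,y_j,\gamma_j)$, $0\le j\le m$. The service times $S_j'$ of its leads and $S_j''$ of its labelled jobs are therefore i.i.d.\ $\mathrm{Exp}(2)$. In the second half of slot $m$, the conditional mean of $\pi$ given the record so far is
\begin{equation}\label{Phi}
\Phi=\prod_{j=0}^m c_j(\gamma_j)\,\psi(S_j')\,\phi_{y_j}(S_j'').
\end{equation}

Let $\Prob_0$ be the law of the record when rule (e) is omitted and closing jobs have $\mathrm{Exp}(2)$ service times. Under $\Prob_0$ the arrivals are Poisson, and the service times are i.i.d.\ $\mathrm{Exp}(2)$ and independent of the rest of the record. Up to the $n$th arrival, the true law has density
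\[
\prod(1+\zeta\Phi)
\]
with respect to $\Prob_0$. There is one factor for each run ended by a transition in (c) or (e). For (c), $\zeta=-\phi_\#(S)$ with $S$ the service time of the closing job. For (e), $\zeta$ is $\pm\frac12$ divided by the unmodified rate of the transition.

Each $\Phi$ in this product contains more than $k$ factors $\psi(S_j')$. Their arguments occur nowhere else, and $\langle\psi\rangle=0$. So integrating out all but $k$ service times leaves density 1. This shows that the arrivals are Poisson and independent of any $k$ service times.

Alternatively, integrate out the instants of the transitions, and then the number $\gamma_0$ of each run in the product. Such a run has passed both halves of its first slot. Hence under $\Prob_0$, given the remaining data, these numbers are independent, with probabilities proportional to $\gamma_0^{-2}$. The first test of every program is a multiple of $c'$ or $c''$, so by \eqref{tests} the density again becomes 1. This shows that the service times are i.i.d.\ $\mathrm{Exp}(2)$.

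\step{Step 5. The effect of one run.}
We first bound the time spent with a short orbit. Let $q_n=\av[\one\{\text{busy},N=n\}]$. The arrival rate never exceeds $3/2$, so counting crossings between $n$ and $n+1$ gives $\mu_0p_{n+1}\le\frac32q_n$. By the hazard bound, idle periods with $N=n$ begin at rate at least $q_n$. They end at rate at most $(\frac32+\mu_0)p_n$. As $\mu_0\ge0.9$, we get $p_{n+1}\le4p_n$, and so
\begin{equation}\label{short}
\sum_{j<n}p_j\le4^np_0/3 .
\end{equation}

Let $O_1,O_2,\dots$ be the service times of the jobs in the orbit, counted from its head. For a word $w$ over $\Gamma$ put
\[
F(w)=\av\Bigl[\one\{\text{idle},\,N\ge|w|\}\prod_{i=1}^{|w|}e^{-w_iO_i}\Bigr].
\]
Thus $0\le F\le1$ and $F(\emptyset)=I$. For a word $v$ let $Z_v(t)=\prod_ie^{-v_iB_i}$, where $B_1,\dots,B_{|v|}$ are the service times of the last $|v|$ jobs blocked by time $t$, in order of arrival. We set $Z_v(t)=0$ if fewer jobs have been blocked, and $Z_\emptyset=1$. Define
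\[
Q(P,v)=\av\bigl[\pi Z_v\,\one\{\text{idle, and the input is at the end of }P\}\bigr].
\]
Finally, for $P=((c_j,y_j))_{0\le j\le m}$ and a function $f$ on words, put
\begin{equation}\label{Lambda}
\Lambda_P(f)=\kappa^{2m+2}\sum_{\gamma_0,\dots,\gamma_m\in\Gamma}\ \prod_{j=0}^mc_j(\gamma_j)
\sum_{n_0,\dots,n_m\ge0}\theta(w)f(w),
\end{equation}
where $w=\gamma_0^{n_0}\cdots\gamma_m^{n_m}$ is the word made of $n_0$ copies of $\gamma_0$, then $n_1$ copies of $\gamma_1$, and so on. We claim that, for every word $v$,
\begin{equation}\label{key}
\sum_P\bigl|Q(P,v)-\one\{v=\out(P)\}\Lambda_P(F)\bigr|\le p_0/10 .
\end{equation}

In the definition of $Q$ we may replace $\pi$ by $\Phi$. Call an instant \emph{bad} if some job of the current run has already been retrieved, and \emph{good} otherwise.

Consider the bad instants at the end of programs with $m+1$ instructions. When a job of the run is retrieved for the first time, the orbit contains only jobs of that run, so $N\le2m+2$. By \eqref{short}, retrievals with $N\le2m+2$ have rate at most $\mu_04^{2m+3}p_0/3$. After each of them, the run spends mean time at most $1/8$ in the second half of slot $m$. Also $|\Phi|\le16^{-(2m+2)}$. So the bad instants contribute, in absolute value and over all programs, at most
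\[
\sum_{m\ge0}\frac{\mu_04^{2m+3}p_0}{24\cdot16^{2m+2}}\le\frac{p_0}{10}.
\]

We now compute the contribution of the good instants exactly. Fix the slots of the run and the history before its start, including the service times of the jobs then present. The run starts at rate $\eta$. Let $x_1,\dots,x_{2m+2}$ be the lengths of its halves, the last one measured up to the instant of observation. They carry the weight
\[
\eta^{2m+1}\exp\Bigl(-\sum_{j=0}^m\gamma_j(x_{2j+1}+x_{2j+2})\Bigr)dx_1\cdots dx_{2m+2}.
\]
Split the integral according to the order in which arrivals, service completions and retrievals occur. For a fixed order, integrate over the instants of these events. Apart from the powers of $\eta$, the result is a product of one factor for each idle period and one for each service period. The factor of a service period depends only on its length. We need the following cases, for periods within a slot with number $\gamma$.
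\begin{itemize}
\item An idle period with a nonempty orbit gives $\mu_0/(\mu_0+\gamma)$ if it ends by a retrieval. It gives $1/(\mu_0+\gamma)$ if it ends by an arrival or at the observation.
\item A service of length $s$ gives $e^{-\gamma s}$ if no job arrives during it. It gives $se^{-\gamma s}$ if the labelled job arrives during it.
\end{itemize}
The order also determines which jobs enter $Z_v$, and with which letters. By \eqref{Phi}, the expectation over the service times of the run is thus a product of one-dimensional integrals.

A blocked lead has not been served, because the instant is good. Its integral is $\langle\psi\rangle$ or $\langle\psi e^{-v_is}\rangle$, which is zero. So only orders in which all leads are admitted contribute. In these the server is idle just before each slot and at the observation, so each lead is served within its own slot. If lead $j$ finishes before the labelled job arrives, its integral is $\langle\psi e^{-\gamma_js}\rangle=0$. Hence every lead blocks its labelled job, and lead $j$ gives $\varepsilon(\mu_0+\gamma_j)$.

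The last $m+1$ blocked jobs are then exactly the labelled ones. By \eqref{phi}, their integrals are all nonzero only if no guard enters $Z_v$ and every other labelled job enters $Z_v$ with its own letter. As $y_0=g$, this means $v=\out(P)$. In that case each gives $\varepsilon$.

In the rest of slot $j$, some number $n_j\ge0$ of jobs that were in the orbit before the run are retrieved and served, in FIFO order. Such a job, with service time $O$, gives $\theta(\gamma_j)e^{-\gamma_jO}$. The orbit contains the first guard, so the last idle period of the slot gives $1/(\mu_0+\gamma_j)$. At the start of the run the server must be idle and the orbit must hold at least $\sum_jn_j$ jobs. Runs start at the same rate in every state, so averaging over the starting instant gives $F(\gamma_0^{n_0}\cdots\gamma_m^{n_m})$. Multiplying the factors yields \eqref{Lambda}, and \eqref{key} is proved.

\step{Step 6. Correlations in the orbit.}
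For a word $v$ and $a\in\Gamma$, let $\mu_0G(va)$ be the rate of the sum of
\[
Z_v(t_n-)\bigl(e^{-aS_n}-\ell(a)\bigr)
\]
over the blocked jobs $n$. A job that is not closing has an $\mathrm{Exp}(2)$ service time given the past, so it contributes zero. For a closing job, the conditional mean of the bracket is $-\pi\varepsilon\one\{a=\#\}$ by \eqref{phi}. Thus $G(va)=0$ for $a\ne\#$, and
\[
\mu_0G(v\#)=-\kappa\sum_{P\text{ writing}}\av\bigl[\pi Z_v\one\{\text{busy, at the end of }P\}\bigr].
\]

The same average without the condition ``busy'' vanishes. To see this, replace $\pi$ by $\Phi$. The product $\Phi Z_v$ is constant in the second half of the last slot, whose mean length is $1/\gamma_m$. Let $s$ be the service time of the last lead. The last labelled job arrives before, during or after the service of this lead. Integrating over its arrival instant gives, respectively, a multiple of $1$, of $1-e^{-\gamma_ms}$ or of $e^{-\gamma_ms}$. The only other dependence on $s$, apart from $\psi(s)$, is a possible factor $e^{-v_is}$ from $Z_v$. All these products are orthogonal to $\psi$ by \eqref{psi}.

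It follows that $\mu_0G(v\#)=\kappa\sum_{P\text{ writing}}Q(P,v)$. Define
\begin{equation}\label{G0}
G_0(u)=\frac{\kappa}{\mu_0}\sum_{P\text{ writing},\ \out(P)\#=u}\Lambda_P(F).
\end{equation}
This function vanishes unless $u$ is a configuration. By \eqref{key}, $|G-G_0|\le p_0/10$ on all nonempty words.

Next we express $F$ through $G_0$. Let $w$ be nonempty. For every block of $|w|$ consecutive jobs in the sequence of blocked jobs, with service times $B_1,\dots,B_{|w|}$, form the product $\prod_ie^{-w_iB_i}$. Jobs are blocked at rate $\mu_0(I-p_0)+\nu$. By the identity
\[
\prod_iz_i=\prod_i\ell_i+\sum_jz_1\cdots z_{j-1}(z_j-\ell_j)\prod_{i>j}\ell_i ,
\]
the sum of these products has rate
\[
\bigl(\mu_0(I-p_0)+\nu\bigr)\ell(w)+\mu_0\sum_{w=vz,\ v\ne\emptyset}G(v)\ell(z).
\]
On the other hand, $\mu_0F(w)$ is the rate of the same sum restricted to blocks whose first job has been retrieved, at a moment when the whole block was in the orbit. The omitted blocks have rate at most $\nu+\mu_0\sum_{1\le j<|w|}p_j$. Put $R=p_0+\nu$ and
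\begin{equation}\label{F0}
F_0(w)=I\ell(w)+\sum_{w=vz,\ v\ne\emptyset}G_0(v)\ell(z).
\end{equation}
Using \eqref{short} and $\ell\le1/5$, we obtain
\begin{equation}\label{FF0}
|F(w)-F_0(w)|\le\frac{2\nu}{\mu_0}+\sum_{j<|w|}p_j+\frac{p_0}8\le4^{|w|}R .
\end{equation}
For the empty word, $F$ and $F_0$ both equal $I$.

\step{Step 7. The correlations follow the machine.}
If $|f(w)|\le4^{|w|}$, then $|\Lambda_P(f)|\le(4\kappa^2)^{m+1}$, because $4\theta\le\frac12$ and $\sum|c_j|\le2$. There are at most $|\A|^m+2\le|\A|^{m+1}$ programs with $m+1$ instructions. Hence $\sum_P|\Lambda_P(f)|\le1/40$. In particular $G_0$ is absolutely summable, and \eqref{FF0} gives
\begin{equation}\label{err}
\sum_P|\Lambda_P(F)-\Lambda_P(F_0)|\le R/40 .
\end{equation}

We evaluate $\Lambda_P(F_0)$. For the source and calibration programs, only words of dummy letters contribute to \eqref{Lambda}, and on these $F_0=I\ell$. By \eqref{tests} the two values are
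\[
(\kappa^2\alpha)^{|u^0|}I\qquad\text{and}\qquad b(\kappa^2\alpha)^{k+1}I=2(1-\mu_0)I .
\]

Let $P$ be the step program of $u=u_1\cdots u_m$. The term $I\ell(w)$ of \eqref{F0} contributes zero, since $\sum c'(\gamma)M(\gamma)=0$. In the remaining sum we may assume $n_1,\dots,n_m\ge1$. Indeed, if $n_j=0$, then $w$ does not depend on $\gamma_j$, and $\sum_\gamma c_{u_j}(\gamma)=0$. In a nonzero term, $\gamma_0\in\D$, $\gamma_j\in\{u_j,d\}$ for $j\ge1$, and a prefix $v$ of $w$ is a configuration. This prefix ends at the first $\#$ of $w$, which can only come from slot $m$. It contains no dummy letter and no two equal adjacent letters. Therefore $n_0=0$, $v=u$ and $w=u\,\#^{\,n_m-1}$. Summing over $\gamma_0$ and $n_m$, we get
\[
\Lambda_P(F_0)=r(u)G_0(u),\qquad r(u):=\kappa^{2m+2}\alpha\,\theta(u)M(\#)\in(0,\tfrac12].
\]
For the halt program of $u$ the same computation gives $\chi(u)r(u)G_0(u)$.

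Now \eqref{G0} and \eqref{err} give, for every configuration $v$,
\[
G_0(v)=\frac\kappa{\mu_0}(\kappa^2\alpha)^{|u^0|}I\,\one\{v=u^0\}
+\frac\kappa{\mu_0}\sum_{u:\,u^+=v}r(u)G_0(u)+\xi(v),
\]
where $\sum_v|\xi(v)|\le R/40$. The operator in the middle term has norm at most $\frac12$ on absolutely summable functions. Iterating, we find
\begin{equation}\label{traj}
\sum_v|G_0(v)-I\,H(v)|\le R/20 ,
\end{equation}
where $H$ solves the same equation with $I=1$ and $\xi=0$. The configurations $u^0,u^1,\dots$ are distinct, as their lengths increase. So $H$ vanishes outside them and $0<H(u^n)\le2^{-n}$.

\step{Step 8. Conclusion of the proof.}
Put
\[
h=\frac12\sum_{u\text{ halting}}\chi(u)r(u)H(u).
\]
Then $0<h\le2^{-n}$ in case (i), $h<0$ in case (ii), and $h=0$ in case (iii). By rule (e), $2\Delta=\sum_{P\text{ detecting}}Q(P,\emptyset)$. From \eqref{key}, \eqref{err} and \eqref{traj},
\[
|2\Delta-2(1-\mu_0)I-2hI|\le\frac{p_0}{10}+\frac R{40}+\frac R{40}\le\frac R5 .
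\]
Substituting into \eqref{balance}, we arrive at
\begin{equation}\label{final}
|\mu_0p_0-hI-\nu-2\omega|\le(p_0+\nu)/10 .
\end{equation}

Suppose $h>0$. Then $(\mu_0+0.1)p_0\ge hI\ge h/2$, so the system is stable. Hence $\nu=\omega=0$, and \eqref{final} gives $0.8\,p_0\le h/2$. The state $o$ is left at rate 1 and its stationary probability is at most $p_0$. Thus $\E T\ge1/p_0\ge2^n$.

Suppose $h\le0$. If the system were stable, \eqref{final} would give $0<0.8\,p_0\le hI\le0$. So it is not stable, $p_0=0$, and
\[
\bigl|\,\nu+2\omega-|h|I\,\bigr|\le\nu/10 .
\]
For $h=0$ this forces $\nu=0$. For $h<0$ it gives $1.1\,\nu+\sqrt{2\nu}\ge|h|/2$, by Lemma~\ref{bal}. These conclusions hold along a subsequence of every sequence $t\to\infty$, and $h$ does not depend on the sequence. This proves (ii) and (iii). \qed

\begin{rem}
The job classes and their service-time laws do not depend on $x$. Only the automaton of Step~3 does.
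\end{rem}

\begin{rem}
The proof uses that each job carries its own service time and that the orbit keeps its order. These conventions are immaterial under the independence assumption of \cite{AM}. We make no claim about other orbit disciplines.
\end{rem}

\section{Application to particular inputs}

We now look at three classes of M/M inputs. Condition \eqref{AM} is exact in the first, fails in the second, and has no effective replacement in the third.

\subsection{Constant arrival rate}

Suppose that the arrival rate equals 1 in every phase. Service times may then depend on past arrivals, but they carry no information about future ones. We have $\Delta=0$, which is the PASTA property \cite{Wolff}. By Lemma~\ref{bal}, the system is stable if and only if $\mu_0>1$. The inputs of Theorem~\ref{main} leave this class only through rule (e).

\subsection{Independent pairs}

Fix $\chi=\pm1$, and give every job the law \eqref{joint} with $\phi(s)=2e^{-2s}-1$. Then $S_n$ is the minimum of two independent $\mathrm{Exp}(2)$ variables if $\sigma_n=1$, and their maximum if $\sigma_n=-1$. After job $n$ arrives, the input enters phase $\chi\sigma_n$, which it leaves at rate 2. Phase $+1$ ends with an arrival. Phase $-1$ ends with a silent transition to rest, where the arrival rate is 1. So $\tau_n$ is, with equal probabilities, the minimum or the maximum of two independent $\mathrm{Exp}(1)$ variables. This is an M/M input in which the pairs $(S_n,\tau_n)$ are i.i.d.

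\begin{prop}
For $\chi=1$ the system is stable whenever $\mu_0\ge0.95$. For $\chi=-1$ it is not stable for any $\mu_0\le1.05$.
\end{prop}

\begin{proof}
Job $n$ contributes $\chi\E[\sigma_n\int_0^\infty e^{-2t}i_n(t)\,dt]$ to $\Delta$, where $i_n(t)$ indicates that the server would be idle at $t_n+t$ if no further job arrived. The part of the integral before the service of job $n$ is independent of $\sigma_n$ and contributes zero. The part after it is $e^{-2(D_n+S_n)}J_n$. Here $D_n$ is the delay of the job, and $J_n$ is the discounted idle time counted from its departure. Since retrials are Poisson, $(D_n,J_n)$ is independent of $(\sigma_n,S_n)$, and $\E[J_n\mid D_n]\ge1/(2+\mu_0)$. Moreover $\E[\sigma_ne^{-2S_n}]=1/6$. Keeping only the admitted jobs, for which $D_n=0$, we get
\[
\chi\Delta\ge\frac{I+\Delta}{6(2+\mu_0)} .
\]

For $\chi=1$ this means $\Delta\ge I/(11+6\mu_0)$, so the right side of \eqref{balance} is positive when $\mu_0\ge0.95$. For $\chi=-1$ it means $\Delta\le-I/(13+6\mu_0)$. By Lemma~\ref{bal}, stability then requires $(\mu_0-1)(13+6\mu_0)>1$, which is false for $\mu_0\le1.05$.
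\end{proof}

\subsection{$k$-independent inputs}

\begin{cor}
For every $k\ge1$ there is $\delta>0$ such that the following holds for each rational $\mu_0$ with $|\mu_0-1|\le\delta$, within the class of $k$-independent M/M inputs.
\begin{enumerate}
\item[(a)] Stability is undecidable. Moreover, no algorithm that terminates on all inputs of the class answers ``yes'' for every stable system and ``no'' for every system with $\liminf_{t\to\infty}\E N(t)/t>0$.
\item[(b)] No computable function of the description of the input bounds $\E T$ for all stable systems.
\end{enumerate}
\end{cor}

\begin{proof}
There are two disjoint recursively enumerable sets such that no decidable set contains the first and avoids the second \cite[Chapter 7]{Rogers}. Let $\mathcal U$ accept the words of the first set, reject those of the second, and run forever on all others. By Theorem~\ref{main}, an algorithm as in (a) would separate the two sets. A bound as in (b) would give a computable bound on the length of every accepting computation, so the first set would be decidable.
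\end{proof}

In particular, both stable and unstable systems occur in this class at each of these values of $\mu_0$, on either side of 1.

\section{Conclusion}

We have shown that the criterion of \cite{AM} has no effective extension to service times that depend on the arrivals. The obstruction is already present in the M/M/1/1 queue with one FIFO orbit, at fixed rates near the boundary of \eqref{AM}, and for dependence that no $k$ service times can reveal. Our result concerns exact decisions. The margin $h$ in the construction is very small, so we do not exclude algorithms that locate the stability boundary to a prescribed accuracy. We also do not know whether stability is decidable when the pairs $(S_n,\tau_n)$ are i.i.d.

\end{document}
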